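# Optimal sampling of persistent populations at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract:** A population of $N$ units lies on a circle, $n$ of them may be observed, and the total is to be predicted by the best linear combination of the observations. We prove that the *uniform* (maximally even) sample $\{\lfloor iN/n\rfloor\}$ is optimal for every $N$, every $n$ and every completely monotone covariance. This class includes long-memory fractionally differenced noise. On an interval the same sample is asymptotically optimal. For the dual class of antipersistent circular populations it is the worst possible sample. The results follow from a theorem on *planar networks*, which extend multiscale trees by allowing edges within a scale: under a mild connectivity condition, any two optimal samples for estimating the root of such a network interlace. Examples show that complete monotonicity cannot be weakened to convexity.

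## 1. Introduction

Evenly spaced samples are the standard choice for positively correlated populations. The classical theorems behind this choice either fix the weights of the estimator or assume a Markov model. In this paper we optimize the sample and the weights together, for processes with dependence at all scales.

### 1.1. Optimal spatial sampling

Let $X_0,\dots,X_{N-1}$ be zero-mean random variables with sum $S$. A *sample* is a set $L$ of $n$ units, where $1\le n\le N-1$. Its linear minimum mean-squared error is

$$\mathcal E(S|L):=\min_{\alpha}\ \mathbb E\Big(S-\sum_{x\in L}\alpha_xX_x\Big)^2. \tag{1.1}$$

We seek the sample of size $n$ that minimizes (1.1). The natural candidate is

$$U_{N,n}:=\{\lfloor iN/n\rfloor:\ i=0,\dots,n-1\}. \tag{1.2}$$

The difficult case is when $n$ does not divide $N$. The gaps in (1.2) then take two values, and their order matters. The best weights are in general unequal, and each depends on the whole sample.

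### 1.2. Superpopulation models

Ribeiro, Riedi and Baraniuk [19] studied this problem for populations organized on a symmetric tree. They proved that uniform samples of every size are optimal when correlation increases with proximity in the tree. For regular trees and suitable sizes, they proved that uniform samples are worst when correlation decreases with proximity.

Such trees serve as tractable approximations to stationary processes with fractal correlation. The water-filling argument of [19] relies on the tree, because it requires different branches to be independent given their parent. We treat stationary processes directly. Our main class consists of all superpositions of uncorrelated first-order autoregressions with nonnegative coefficients, each component representing one scale. We call these processes *persistent*.

### 1.3. Summary of results and paper organization

For circular populations we prove the following, for all $N$ and $n$.

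| | best sample | worst sample |
|---|---|---|
| persistent | uniform | clustered |
| antipersistent | clustered | uniform |

The upper left entry, Theorem 4.1, is the main result. It shows that the optimal design can be chosen without knowing the covariance. The lower right entry follows from it by duality, and the other two follow from a classical rearrangement argument.

To prove Theorem 4.1 we represent the population on the boundary of a planar network. We then show that optimal samples of such networks interlace (Theorem 3.2). This step needs no symmetry. When the network is invariant under rotation, an optimal sample interlaces its own rotations, which forces it to be uniform.

Section 2 defines the processes. Section 3 treats planar networks, and Section 4 treats stationary populations. Section 5 gives examples that delimit the hypotheses. Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the Appendix.

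## 2. Stationary processes and planar networks

### 2.1. Terminology and notation

We identify the units with $\mathbb Z_N$, placed in order on a circle. We write $\mathbf 1$ for a vector of ones, $\mathbf 1_L$ for the indicator of $L$, and $Q_L$ for the principal submatrix of $Q$ indexed by $L$. Inequalities between vectors are coordinatewise.

**Definition 2.1.** A sample is *uniform* if it is a rotation of $U_{N,n}$. It is *clustered* if it is an arc of consecutive units.

**Definition 2.2.** Two samples $L,L'$ of equal size *interlace* if the elements of $L\setminus L'$ and of $L'\setminus L$ alternate around the circle. Equal samples interlace.

**Lemma 2.1.** *A sample that interlaces all its rotations is uniform.*

### 2.2. Persistent and antipersistent processes

We write spectral densities as functions of $s=2-2\cos\xi$, where $\xi$ is the frequency. A *Stieltjes function* is a finite, positive function on $(0,\infty)$ of the form

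$$f(s)=\sigma^2+\int_{[0,\infty)}\frac{\nu(dt)}{s+t}, \tag{2.1}$$

where $\sigma\ge0$ and $\nu$ is a nonnegative measure. A finite, positive function $f$ is Stieltjes if and only if

$$\frac1{f(s)}=\beta_0+\beta_1s+\int_{(0,\infty)}\frac{s}{s+t}\,\eta(dt) \tag{2.2}$$

for some $\beta_0,\beta_1\ge0$ and some nonnegative measure $\eta$ (see [20, Theorems 6.2 and 7.3]).

**Definition 2.3.** A stationary process with spectral density $f$ is *persistent* if $f$ is Stieltjes. It is *antipersistent* if $1/f$ is Stieltjes.

The covariance $a^{|j|}$ has spectral density $(1-a^2)/((1-a)^2+as)$. Hence a process on $\mathbb Z$ is persistent exactly when its covariance has the form $\int_{[0,1)}a^{|j|}\mu(da)$ with $\mu\geq 0$. Equivalently, the covariance is completely monotone on $j\ge0$ and tends to zero.

Examples are the covariances $\exp(-|j|^\alpha)$ for $0<\alpha\le1$ and $(1+|j|)^{-\alpha}$ for $\alpha>0$. Fractionally differenced noise [16] has $f(s)=s^{-d}$. It is persistent for $0<d<1/2$ and antipersistent for $-1/2<d<0$.

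**Definition 2.4.** A *circular population* with spectrum $f$ has a circulant covariance matrix $Q$ with eigenvalue $f(s_k)$ at frequency $k=1,\dots,N-1$, where $s_k=2-2\cos(2\pi k/N)$. The eigenvalue $\lambda_0>0$ at frequency zero is arbitrary. The population is persistent if $f$ is Stieltjes, and antipersistent if $1/f$ is Stieltjes.

For a summable covariance, the choice $\lambda_0=f(0)$ wraps the covariance around the circle. We show in Section 4.1 that $\lambda_0$ does not affect the ranking of samples.

### 2.3. Planar networks

**Definition 2.5.** A *planar network* is a finite connected graph drawn without crossings in a closed disc, with a conductance $g_{xy}>0$ on each edge. It has $N$ distinguished nodes on the boundary circle, called *leaves* and labeled by $\mathbb Z_N$ in order. It has one further distinguished node, the *root* $\emptyset$. Leaves may have any degree.

Let $A$ be the weighted Laplacian with the row and column of the root deleted. The process on the network is $V_x=V_\emptyset+W_x$, where $W$ has covariance matrix $A^{-1}$ and is uncorrelated with $V_\emptyset$. All variables have mean zero, and $\operatorname{var}(V_\emptyset)>0$. We write $R$ for the restriction of $A^{-1}$ to the leaves.

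When the graph is a tree, these are the covariances of the independent innovations trees of [19], up to rescaling the nodes.

**Definition 2.6.** A planar network is *linked* if, for any four distinct leaves $a,b,c,d$ in cyclic order, there are node-disjoint paths from $b$ to $c$ and from $d$ to $a$. It is *rotation-invariant* if $R$ is circulant.

A network in which consecutive leaves are joined by edges is linked.

## 3. Optimal leaf sets for planar networks

We observe the leaves in $L$ with additive white noise of variance $1/\kappa$, where $0<\kappa<\infty$. The error of the best linear estimate of the root satisfies

$$\frac1{\mathcal E(V_\emptyset|L)}=\frac1{\operatorname{var}(V_\emptyset)}+\mathbf 1^T(R_L+\kappa^{-1}I)^{-1}\mathbf 1. \tag{3.1}$$

To compare samples, we allow each leaf $x$ to be observed with an arbitrary precision $v_x\ge0$. We then move precision between leaves while keeping the error constant. We first develop this technique for a general objective.

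### 3.1. Level transfers

**Definition 3.1.** Let $C$ be smooth on a neighborhood of $[0,\infty)^N$. Suppose that $p_x:=\partial C/\partial v_x$ is positive on $[0,\infty)^N$ for every $x$, and set

$$\Gamma(x,y):=-\frac1{p_xp_y}\frac{\partial^2C}{\partial v_x\partial v_y}.$$

We call $C$ a *Kalmanson objective* if

$$\Gamma(b,c)+\Gamma(a,d)>\Gamma(a,c)+\Gamma(b,d) \tag{3.2}$$

at every $v\ge0$ and for all distinct $a,b,c,d$ in cyclic order.

A *move* is an ordered pair $m=(y,z)$ of distinct leaves. A set $M$ of moves is *available* at $v$ if its pairs are disjoint, and $v_y=\kappa$ and $v_z=0$ for every $(y,z)\in M$. For $B\subseteq M$, let $v^B$ be the vector obtained by interchanging $v_y$ and $v_z$ for every $(y,z)\in B$. We call $v$ *$M$-stable* if $M$ is available at $v$ and

$$C(v^B)\le C(v)\quad\text{for all }B\subseteq M.$$

With the move $m=(y,z)$ we associate the vector field

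$$Y_m(v):=\frac{p_y(v)\,e_z-p_z(v)\,e_y}{p_y(v)+p_z(v)}, \tag{3.3}$$

where $e_x$ is a coordinate vector. This field lowers $v_y$ and raises $v_z$. It increases $v_z-v_y$ at unit rate and leaves $C$ unchanged.

**Definition 3.2.** A *level transfer* along $M$ is a continuous path $v(t)\ge0$, $0\le t\le T$, with $T>0$ and the following property. The interval $[0,T]$ splits into finitely many subintervals, on each of which $\dot v=\sum_{m\in M'}Y_m(v)$ for some nonempty $M'\subseteq M$.

Carrying out the moves one after another can fail. After the first move, a later one may exhaust $v_y$ before $v_z$ reaches $\kappa$. The next lemma, proved with Brouwer's fixed point theorem, shows that some timing of the moves always succeeds.

**Lemma 3.1.** *Let $M\neq\varnothing$ and let $v$ be $M$-stable. Then there is a level transfer along $M$ from $v$ to a point $w\ge v^M$. If $C(v^M)=C(v)$, then $w=v^M$.*

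Two moves $(y,z)$ and $(y',z')$ are *opposed* if $y,z,z',y'$ are distinct and occur in this order around the circle, in either direction. A set of moves that leaves $C$ unchanged makes every opposed move less favorable, in the following sense.

**Lemma 3.2.** *Let $M\ne\varnothing$, let $v$ be $M$-stable, and suppose that $C(v^M)=C(v)$. If $(y',z')$ is opposed to every move of $M$, then*

$$\frac{p_{z'}(v^M)}{p_{y'}(v^M)}<\frac{p_{z'}(v)}{p_{y'}(v)}. \tag{3.4}$$

These two lemmas turn the local condition (3.2) into a statement about discrete optima.

**Theorem 3.1.** *Let $C$ be a Kalmanson objective. Then any two maximizers of $C(\kappa\mathbf 1_L)$ over samples $L$ of size $n$ interlace.*

### 3.2. Optimal leaf sets interlace

For a planar network define

$$C(v):=\min_{\phi:\ \phi(\emptyset)=1}\Big\{\sum_{\text{edges }xy}g_{xy}(\phi(x)-\phi(y))^2+\sum_{\text{leaves }x}v_x\phi(x)^2\Big\}. \tag{3.5}$$

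**Lemma 3.3.** *We have $C(\kappa\mathbf 1_L)=\mathbf 1^T(R_L+\kappa^{-1}I)^{-1}\mathbf 1$. If the network is linked, then $C$ is a Kalmanson objective.*

**Theorem 3.2.** *In a linked planar network with arbitrary conductances, any two leaf sets of size $n$ that minimize $\mathcal E(V_\emptyset|L)$ interlace.*

*Proof.* Combine (3.1), Lemma 3.3 and Theorem 3.1. □

### 3.3. Uniform leaf sets are optimal for rotation-invariant networks

**Theorem 3.3.** *In a linked, rotation-invariant planar network, the optimal leaf sets of size $n$ are exactly the uniform ones.*

*Proof.* Every rotation of an optimal set is optimal. By Theorem 3.2 and Lemma 2.1, every optimal set is therefore uniform. An optimal set exists, and all uniform sets are rotations of one another. □

## 4. Stationary populations

### 4.1. Problem formulation

Define the *capacity* of a sample by

$$\operatorname{cap}_Q(L):=\mathbf 1^TQ_L^{-1}\mathbf 1.$$

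In a circular population, $\operatorname{cov}(S,X_x)=\lambda_0$ for every $x$. Hence

$$\mathcal E(S|L)=N\lambda_0-\lambda_0^2\operatorname{cap}_Q(L), \tag{4.1}$$

and the best sample is the one of largest capacity. We also have

$$1/\operatorname{cap}_Q(L)=\min\{\alpha^TQ_L\alpha:\ \mathbf 1^T\alpha=1\}. \tag{4.2}$$

Thus the same sample is best for linear unbiased estimation of an unknown common mean. Changing $\lambda_0$ adds a multiple of $\mathbf 1\mathbf 1^T$ to $Q$. This shifts (4.2) by a constant and preserves the ranking of samples.

### 4.2. Optimal solutions

In [19], a covariance tree is replaced by a matched innovations tree with the same optimal samples. We follow this plan with a network in place of the tree.

**Lemma 4.1.** *Let $N\ge4$ and*

$$f(s)=\sigma^2+\sum_{i=1}^D\frac{\nu_i}{s+t_i},\qquad D\ge1,\quad \sigma,\nu_i,t_i>0. \tag{4.3}$$

*Let $Q$ be the circular covariance with spectrum $f$ and $\lambda_0=f(0)$. Then there is a linked, rotation-invariant planar network with $R+\sigma^2I=Q$.*

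**Theorem 4.1.** *For every persistent circular population and every $n$, the uniform samples minimize $\mathcal E(S|L)$ among samples of size $n$. They are the only minimizers if either of the following holds in (2.1):*

*(i) $\nu$ has infinite support;*

*(ii) $\sigma>0$ and $\nu$ is a nonzero measure on $(0,\infty)$.*

Case (i) includes fractionally differenced noise. Uniqueness needs some hypothesis, since for a single autoregression the capacity depends only on the gap lengths and not on their order.

The theorem also covers observations with white measurement noise. Such noise only increases $\sigma^2$ in the capacity term of (4.1).

### 4.3. Worst case solutions and antipersistent populations

Let $\bar L$ be the complement of $L$. The errors in predicting the unobserved units have covariance matrix $((Q^{-1})_{\bar L})^{-1}$. Therefore

$$\mathcal E(S|L)=\operatorname{cap}_{Q^{-1}}(\bar L). \tag{4.4}$$

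This identity interchanges the two classes of populations.

**Theorem 4.2.** *Consider samples of any fixed size $n$ from a circular population. If the population is persistent, then clustered samples maximize $\mathcal E(S|L)$. If it is antipersistent, then clustered samples minimize $\mathcal E(S|L)$ and uniform samples maximize it.*

### 4.4. Populations on an interval

Now let $X_0,\dots,X_{N-1}$ be consecutive values of a persistent process on $\mathbb Z$. By (2.2),

$$\frac1{f(2-2\cos\xi)}=\beta_0+\sum_{j\ne0}J(j)(1-\cos j\xi), \tag{4.5}$$

where $J$ is even, nonnegative and summable. Moreover, $J(1)>0$ unless $f$ is constant. The effect of the two ends of the interval is measured by

$$b_N:=\sum_{j\ne0}\min(|j|/N,\,1)\,J(j),$$

which tends to zero by dominated convergence.

**Theorem 4.3.** *Fix a persistent process and $\theta>0$. There is a constant $K$ such that, whenever $\theta\le n/N\le1-\theta$,*

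$$\mathcal E(S|U_{N,n})\le\big(1+Kb_N^{1/3}\big)\min_{|L|=n}\mathcal E(S|L).$$

Thus the uniform sample is asymptotically optimal at every sampling rate in $(0,1)$, rational or irrational.

## 5. Examples

### 5.1. Convex covariance is not sufficient

For equal weights, convexity of the covariance suffices (see Section 6). It does not suffice for optimal weights, even when $n$ divides $N$.

Take $N=6$ and $X_x=Z_x+Z_{x+1}+Z_{x+2}$, where the $Z_x$, $x\in\mathbb Z_6$, are uncorrelated with unit variance. The covariance is the convex function $(3-|j|)_+$. The uniform sample $\{0,2,4\}$ has error $54-81\cdot\frac35=\frac{27}5$. The sample $\{0,1,3\}$ has error zero, because $S=3(X_0+X_3)$. Adding a little white noise gives a nonsingular example.

### 5.2. Complete monotonicity must include lag zero

Take $N=6$ and $n=4$. Let $\lambda_k$ be the eigenvalues of $Q$, and let $P(j)$ be the entry of $Q^{-1}$ at lag $j$. By (4.4), omitting two units at distance $j$ gives error $2/(P(0)+P(j))$. The uniform sample has $j=3$, and

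$$6\,(P(3)-P(2))=-\frac1{\lambda_1}+\frac3{\lambda_2}-\frac2{\lambda_3}. \tag{5.1}$$

For persistent fractionally differenced noise, (5.1) equals $-1+3\cdot3^d-2\cdot4^d$. This is positive by concavity of $s^d$, in agreement with Theorem 4.1.

Fractional Gaussian noise with Hurst parameter $H>1/2$ has a covariance that is completely monotone only from lag one onward. Its spectral density is proportional to $s\sum_{m\in\mathbb Z}|\xi+2\pi m|^{-\gamma}$, where $\gamma=2H+1$. Factoring out $\zeta(\gamma)$ gives

$$\lambda_1:\lambda_2:\lambda_3=(2^\gamma-1)(3^\gamma-1)\ :\ 3(3^\gamma-1)\ :\ 8(2^\gamma-1).$$

Hence (5.1) has the sign of $2^{\gamma+2}-3^\gamma-7$, which is about $-0.147$ at $H=0.8$. For this circular population the uniform sample is *not* optimal. The two standard long-memory models can therefore have different optimal samples.

## 6. Related work

Cochran [7] and Hájek [15] established the advantage of systematic sampling under convex correlation, for randomized designs and design-unbiased estimators. Blight [4] treated optimal weights under a Markov model. Ribeiro et al. [19] treated optimal weights on trees.

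When $n$ divides $N$, optimality in Theorem 4.1 reduces to the Markov case, because equal weights on the uniform sample are then best for all autoregressive components at once. For other $n$, different components generally call for different weights, and this reduction fails.

With equal weights, the error is a sum of pair interactions. Uniform sets minimize such sums for convex interactions, by work of Hubbard [17], Pokrovsky and Uimin [18], and Douthett and Krantz [10]; see also Bushaw et al. [6]. Hajek [14] and Altman et al. [1] proved related results for multimodular costs. For persistent covariances, the pair energy is the first sample-dependent term in the expansion of the capacity as $\sigma\to\infty$. Theorem 4.1 treats the capacity itself, and its proof does not use multimodularity.

Even patterns are also known to be optimal for observation scheduling in a scalar Kalman filter (Dance and Silander [9]) and for leader placement on a nearest-neighbor cycle (Fitch and Leonard [12]). Both models are Markov. Dubinin's dissymmetrization [11] compares capacities of planar sets with those of configurations having full dihedral symmetry.

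Several ingredients of our proof are known. Deducing regular spacing from the fact that minimizers do not cross their translates is the method of Aubry and Le Daeron [2]. The inequality (3.2) for Green functions of planar networks goes back to Kirchhoff's formula; see Curtis et al. [8] and Forcey [13]. Layered networks built from continued fractions are used in impedance tomography [5]. The statements about clustered samples use the polarization method of Baernstein and Taylor [3]. The new step is Theorem 3.1, together with its application to the sampling objective through Lemma 3.3.

## 7. Conclusions

One explicit sample of each size gives the best linear prediction of the total for all completely monotone covariances. The result is exact on the circle and asymptotic on the interval. It follows from the interlacing of optimal samples in planar networks.

Two questions remain open. Interlacing identifies the optimum under rotational symmetry, but we do not know a polynomial-time algorithm for general planar networks, comparable to water-filling on trees. Our argument also uses the cyclic order of the units, so it does not cover stationary populations on a two-dimensional grid.

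## Appendix

*Proof of Lemma 2.1.* Interlacing samples have counts differing by at most one on every arc. Hence the counts of $L$ on any two arcs of the same length $r$ differ by at most one. These counts are integers with average $rn/N$, so each differs from $rn/N$ by less than one.

It follows that the $N$-periodic function $h(x)=|L\cap[0,x)|-xn/N$ has oscillation less than one. Rotate $L$ so that $h$ is minimal at $0$. Then $0\le h<1$, so $|L\cap[0,x)|=\lceil xn/N\rceil$. This is the counting function of $U_{N,n}$. □

*Proof of Lemma 3.1.* Write $v^+$ for the coordinatewise positive part of $v$. Extend the fields to $\mathbb R^N$ by $Y_m(v):=Y_m(v^+)$. They are bounded and locally Lipschitz.

Set $\tau=2\kappa|M|$. For a vector of starting times $r\in[0,\tau]^M$, solve

$$\dot v(t)=\sum_{m\in M}\mathbf 1\{r_m\le t<r_m+2\kappa\}\,Y_m(v(t)),\qquad v(0)=v,$$

up to time $\tau+2\kappa$. By Gronwall's inequality, the endpoint depends continuously on $r$.

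Only the move $m=(y,z)$ changes the coordinates $y$ and $z$. It lowers $v_y$, raises $v_z$, and takes $v_z-v_y$ from $-\kappa$ to $\kappa$. The final values therefore have the form

$$v_y=\delta_m(r),\qquad v_z=\kappa+\delta_m(r),$$

with $\delta_m$ continuous.

The function $C(v(t)^+)$ is nondecreasing. Indeed, an active move contributes zero to its derivative while $v_y>0$, and a positive amount while $v_y<0$.

Consider the map that sends each $r_m$ to the point of $[0,\tau]$ nearest to $r_m+\delta_m(r)$. By Brouwer's theorem it has a fixed point $r$. At this point

$$\delta_m<0\ \Rightarrow\ r_m=0,\qquad\qquad \delta_m>0\ \Rightarrow\ r_m=\tau. \tag{A.1}$$

*Claim:* $\delta_m\ge0$ for all $m$.

Suppose that $\delta_{m_0}<0$, so that $r_{m_0}=0$. Let $[0,t_0]$ be the connected component of $\bigcup_m[r_m,r_m+2\kappa]$ that contains $0$. Let $B$ be the set of moves whose intervals lie in this component.

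Since $t_0\le2\kappa|M|=\tau$, no move of $B$ starts at $\tau$. By (A.1), $\delta_m\le0$ for all $m\in B$. At time $t_0$ the moves of $B$ have finished and the others have not begun. Thus $v(t_0)^+\le v^B$, with strict inequality in the receiving coordinate of $m_0$. Since $C$ is strictly increasing,

$$C(v)\le C(v(t_0)^+)<C(v^B).$$

This contradicts stability and proves the claim.

By the claim, the path stays in $[0,\infty)^N$ and ends at a point $w\ge v^M$. Deleting the periods in which no move is active gives a level transfer. Finally, $C(w)=C(v)$. If this equals $C(v^M)$, then strict monotonicity forces $w=v^M$. □

*Proof of Lemma 3.2.* By Definition 3.1, $\partial\log p_x/\partial v_{x'}=-\Gamma(x,x')\,p_{x'}$. For $m=(y,z)\in M$, the derivative of $\log(p_{z'}/p_{y'})$ in the direction $Y_m$ is therefore

$$\frac{p_yp_z}{p_y+p_z}\Big[\Gamma(y,z')+\Gamma(z,y')-\Gamma(z,z')-\Gamma(y,y')\Big].$$

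This is negative by (3.2) with $(a,b,c,d)=(y,z,z',y')$. Note that (3.2) is unchanged when the order of the four points is reversed.

Thus $p_{z'}/p_{y'}$ decreases strictly along every level transfer along $M$. Lemma 3.1 provides such a transfer from $v$ to $v^M$. □

*Proof of Theorem 3.1.* Suppose that $L$ and $L'$ are maximizers that do not interlace.

*Claim* (1): The set $L\setminus L'$ can be matched to $L'\setminus L$ by moves that form two nonempty sets $M_1$ and $M_2$, with every move of $M_1$ opposed to every move of $M_2$.

Give the sign $+$ to the elements of $L\setminus L'$ and the sign $-$ to those of $L'\setminus L$. Some two cyclically consecutive signs agree. Cut the circle between them. The first and last signs of the resulting list agree and the total is zero, so the partial sums take both positive and negative values.

Divide the list into blocks at the zeros of the partial sums. In each block, match the $i$th plus element $y$ with the $i$th minus element $z$. Let $M_1$ consist of the moves from blocks with positive partial sums, where $y$ precedes $z$. Let $M_2$ consist of the remaining moves, where $z$ precedes $y$.

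For $(y,z)\in M_1$ and $(y',z')\in M_2$, the order in the list is $y,z,z',y'$ or $z',y',y,z$. In both cases the moves are opposed. This proves Claim (1).

Since $L$ is a maximizer, $v=\kappa\mathbf 1_L$ is both $M_1$-stable and $M_2$-stable. By Lemma 3.1 there is a level transfer $v(t)$, $0\le t\le T$, along $M_2$ from $v$ to some $w\ge v^{M_2}$. The set $M_1$ remains available along this path. For nonempty $B\subseteq M_1$ define

$$F_B(t):=C(v(t)^B)-C(v(t)).$$

Then $F_B(0)\le0$.

*Claim* (2): $F_B(t)<0$ for $0<t\le T$.

We use induction on $|B|$. Assume the claim for all nonempty proper subsets of $B$, and suppose that $F_B(t)=0$ at some $t\in[0,T]$. Then $v(t)$ is $B$-stable, and Lemma 3.2 applies to $v(t)$ and $B$. For each $m'=(y',z')\in M_2$ it gives

$$\nabla C(v(t)^B)\cdot Y_{m'}(v(t))=\frac{p_{y'}(v(t))\,p_{z'}(v(t)^B)-p_{z'}(v(t))\,p_{y'}(v(t)^B)}{p_{y'}(v(t))+p_{z'}(v(t))}<0.$$

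The paths $v(t)^B$ and $v(t)$ have the same velocity, and $C(v(t))$ is constant. Hence each one-sided derivative of $F_B$ at $t$ is a nonempty sum of these negative terms.

It follows that $F_B$ is negative immediately after time $0$. At a first later zero its left derivative would be nonnegative, which we have just excluded. This proves Claim (2).

We have $\kappa\mathbf 1_{L'}=v^{M_1\cup M_2}\le w^{M_1}$. Claim (2) with $B=M_1$ and $t=T$ now gives

$$C(\kappa\mathbf 1_{L'})\le C(w^{M_1})<C(w)=C(\kappa\mathbf 1_L).$$

This contradicts the optimality of $L'$. □

*Proof of Lemma 3.3.* Take $v=\kappa\mathbf 1_L$ and put $\phi=1-\psi$ in (3.5). Minimizing over the nodes outside $L$ leaves

$$\psi_L^TR_L^{-1}\psi_L+\kappa\|\mathbf 1-\psi_L\|^2.$$

The minimum of this expression is $\mathbf 1^T(R_L+\kappa^{-1}I)^{-1}\mathbf 1$.

Now take any $v\ge0$ and extend it by zero to the other non-root nodes. Let $G=(A+\operatorname{diag}v)^{-1}$. The minimizer $u$ of (3.5) satisfies $u(\emptyset)=1$ and

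$$\big((A+\operatorname{diag}v)u\big)(x)=g_{x\emptyset},\qquad x\ne\emptyset, \tag{A.2}$$

where $g_{x\emptyset}=0$ if there is no such edge. It depends smoothly on $v$, and it is strictly positive by the maximum principle. Differentiating (3.5) and (A.2) gives

$$p_x=u(x)^2,\qquad \frac{\partial u(x)}{\partial v_y}=-G(x,y)u(y),\qquad \Gamma(x,y)=\frac{2G(x,y)}{u(x)u(y)}.$$

The matrix $(\operatorname{diag}u)(A+\operatorname{diag}v)(\operatorname{diag}u)$ has off-diagonal entries $-g_{xy}u(x)u(y)$. By (A.2), its row sums are $g_{x\emptyset}u(x)u(\emptyset)$. It is therefore the Laplacian, with the root deleted, of the *same graph* with conductances $g_{xy}u(x)u(y)$. On the leaves, its inverse is $\Gamma/2$.

Kirchhoff's formula for this new network reads

$$\tfrac12\big[\Gamma(b,c)+\Gamma(a,d)-\Gamma(a,c)-\Gamma(b,d)\big]=\frac{Z(bc|ad)-Z(ac|bd)}{Z}.$$

Here the weight of a subgraph is the product of its conductances, and $Z$ is the total weight of the spanning trees. The term $Z(bc|ad)$ is the total weight of the spanning forests with two components, one containing $b,c$ and the other containing $a,d$.

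Let $a,b,c,d$ be distinct leaves in cyclic order. By planarity, every path from $a$ to $c$ meets every path from $b$ to $d$, so $Z(ac|bd)=0$. The disjoint paths of Definition 2.6 extend to a spanning forest with two components, so $Z(bc|ad)>0$. This proves (3.2). □

*Proof of Lemma 4.1.* We may assume that the $t_i$ are distinct. The function $f-\sigma^2$ has $D-1$ zeros, one between each two consecutive poles. Applying the equivalence of (2.1) and (2.2) in both directions gives

$$\frac1{f(s)-\sigma^2}=g_1s+\frac1{f_1(s)}.$$

Here $g_1>0$, and $f_1$ has the form (4.3) with $D-1$ poles and a positive constant term $r_1$. If $D=1$, then $f_1=r_1$. Iterating gives Stieltjes' continued fraction

$$f-\sigma^2=\frac1{y_1},\qquad y_j=g_js+\frac1{r_j+1/y_{j+1}}\ \ (j<D),\qquad y_D=g_Ds+\frac1{r_D}, \tag{A.3}$$

with all $g_j$ and $r_j$ positive.

Take $D$ concentric $N$-cycles. The first is outermost, and its nodes are the leaves. Give the edges of cycle $j$ conductance $g_j$. Join corresponding nodes of cycles $j$ and $j+1$ by edges of conductance $1/r_j$. Join every node of cycle $D$ to a central root by an edge of conductance $1/r_D$.

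This network is planar, linked and rotation-invariant. On the $k$th Fourier mode, the Laplacian of cycle $j$ acts as multiplication by $g_js_k$. Eliminating the cycles from the inside outward produces the recursion (A.3). Hence $R$ has eigenvalue $f(s_k)-\sigma^2$ at every frequency $k$, including $k=0$. □

*Proof of Theorem 4.1.* For $N\le3$, all samples of a given size are rotations of one another. Let $N\ge4$ and $q=\lfloor N/2\rfloor$. By Section 4.1, the ranking of samples depends only on the vector $(f(s_1),\dots,f(s_q))$. Call this vector *regular* if it is also attained by a function of the form (4.3).

For a regular vector, apply Lemma 4.1 to that function and take $\kappa=\sigma^{-2}$. By (3.1) and (4.1), the population and the network have the same optimal samples. By Theorem 3.3, these are exactly the uniform samples.

Discretizing the integral in (2.1) shows that the vector of every Stieltjes function is a limit of regular vectors. For fixed $\lambda_0$, the capacity of each sample is continuous in this vector. Hence uniform samples are optimal in general.

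It remains to show that the vector is regular in cases (i) and (ii). This is immediate in case (ii) when $\nu$ has finite support. So suppose that $\nu$ has infinite support. Put

$$h(t)=\Big(\frac1{s_k+t}\Big)_{k=1}^q,\qquad \bar h=\int h(t)\,\nu(dt).$$

Let $\mathcal K$ be the convex cone of nonempty finite positive combinations of the vectors $h(t)$, $t>0$. Then $\bar h$ lies in the closure of $\mathcal K$.

Suppose that $\bar h$ is not interior to $\mathcal K$. Then some nonzero linear functional $\ell$ is nonnegative on $\mathcal K$ and vanishes at $\bar h$. The rational function $\ell(h(t))$ then vanishes on the support of $\nu$, and hence identically. This is impossible, because $s_1,\dots,s_q$ are distinct.

Thus $\bar h-\varepsilon\mathbf 1\in\mathcal K$ for some $\varepsilon>0$, and the vector $\sigma^2\mathbf 1+\bar h$ is regular. □

*Proof of Theorem 4.2.* We first show that an arc minimizes $\operatorname{cap}_Q$ when $f$ is Stieltjes. As in the previous proof, we may assume (4.3) and $\lambda_0=f(0)$. We have

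$$\operatorname{cap}_Q(L)=\min\{\phi^TQ^{-1}\phi:\ \phi=1\text{ on }L\}. \tag{A.4}$$

Let $\Delta$ be the Laplacian of the $N$-cycle. The entry of $(\Delta+t)^{-1}$ at lag $j$ is a positive multiple of $a^j+a^{N-j}$, for some $a\in(0,1)$. By (2.2), therefore,

$$\phi^TQ^{-1}\phi=\beta_0\sum_x\phi(x)^2+\frac12\sum_{x\ne y}J^\circ(x-y)(\phi(x)-\phi(y))^2,$$

where $J^\circ\ge0$ is nonincreasing in circular distance. In particular, the minimizer in (A.4) takes values in $[0,1]$.

Take a reflection $x\mapsto x'=j-x$. Its axis does not pass through the point $1/4$ of the circle $\mathbb R/N\mathbb Z$. *Polarize* $\phi$ by placing the larger of $\phi(x)$ and $\phi(x')$ at whichever of $x,x'$ is nearer to $1/4$. Polarize $L$ in the same way, through its indicator.

For distinct $x,y$ on the side of the axis that contains $1/4$, we have $J^\circ(x-y)\ge J^\circ(x-y')$. Hence polarization does not decrease

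$$J^\circ(x-y)\big[\phi(x)\phi(y)+\phi(x')\phi(y')\big]+J^\circ(x-y')\big[\phi(x)\phi(y')+\phi(x')\phi(y)\big].$$

These expressions enter the quadratic form with a negative sign, and the remaining terms have an unchanged sum. The polarized minimizer equals $1$ on the polarized set. Thus polarization does not increase capacity.

Among the samples of least capacity, choose one with the least total distance to $1/4$. It is fixed by every polarization. Any two units are interchanged by some reflection, so this sample consists of the $n$ units nearest to $1/4$. It is an arc.

The persistent case now follows from (4.1). In the antipersistent case, $Q^{-1}$ is a persistent circular covariance. Complements of arcs are arcs. Complements of uniform samples are uniform, by the description through counts on arcs in the proof of Lemma 2.1. The result follows from (4.4), Theorem 4.1 and the first part of this proof. □

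*Proof of Theorem 4.3.* If $f$ is constant, all samples have the same error. So assume that $J(1)>0$. Let $\Lambda=\{0,\dots,N-1\}$. For a quadratic form $P$ on $\mathbb R^\Lambda$, set

$$T(P,L):=\max\Big\{2\sum_x\phi(x)-P(\phi):\ \phi=0\text{ on }L\Big\}.$$

Let $P_{\rm int}$ be the form of the inverse covariance matrix of $X_0,\dots,X_{N-1}$. As in (4.4), $\mathcal E(S|L)=T(P_{\rm int},L)$. Let $P_{\rm cyc}$ be the form of the circulant matrix with eigenvalues $1/f(s_k)$, taking the value $\beta_0$ at $k=0$. Finally, let

$$P_0(\phi):=\beta_0\sum_{x\in\Lambda}\phi(x)^2+\frac12\sum_{x\ne y\in\Lambda}J(x-y)(\phi(x)-\phi(y))^2.$$

*Claim:* Both $P_{\rm int}$ and $P_{\rm cyc}$ are at least $P_0$. If $0\le\phi\le M$, then both are at most $P_0(\phi)+M^2Nb_N$ at $\phi$.

Note that $Nb_N=\sum_{x\in\Lambda,\,y\notin\Lambda}J(x-y)$. For $P_{\rm cyc}$, the claim follows from

$$P_{\rm cyc}(\phi)-P_0(\phi)=\frac12\sum_{x\in\Lambda,\ y\notin\Lambda}J(x-y)\big(\phi(x)-\phi(y\bmod N)\big)^2.$$

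For $P_{\rm int}$, suppose first that $\beta_0>0$. The form on $\ell^2(\mathbb Z)$ with symbol (4.5) is then bounded and invertible. By the Schur complement formula, $P_{\rm int}(\phi)$ is its minimum over all extensions of $\phi$. Dropping the terms that involve sites outside $\Lambda$ gives the lower bound, and extending by zero gives the upper bound. The case $\beta_0=0$ follows on letting $\beta_0\downarrow0$, since the covariances converge by dominated convergence. This proves the claim.

Write $U=U_{N,n}$, and let $P_\varepsilon(\phi)=P_{\rm cyc}(\phi)+\varepsilon\|\phi\|^2$ for $\varepsilon>0$. By (2.2), this is the inverse covariance form of a persistent circular population. By the maximum principle, the maximizer in $T(P_\varepsilon,L)$ takes values in $[0,1/\varepsilon]$. For every $L$ of size $n$, the claim and Theorem 4.1 give

$$T(P_{\rm int},L)\ge T(P_\varepsilon,L)-\varepsilon^{-2}Nb_N\ge T(P_\varepsilon,U)-\varepsilon^{-2}Nb_N. \tag{A.5}$$

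Next consider the continuous-time Markov chain on $\Lambda$ with jump rates $J(x-y)$ and killing rate $\beta_0$. The maximizer in $T(P_0,U)$ is the expected time until this chain hits $U$ or is killed.

Every site is within distance $\lceil1/\theta\rceil$ of $U$. The total jump rate is at most $\sum_jJ(j)$, and nearest-neighbor jumps have rate $J(1)>0$. From any site, the chain therefore stops within unit time with probability at least $1/M$, where $M$ depends only on $f$ and $\theta$. Hence the maximizer takes values in $[0,M]$. By the claim,

$$T(P_\varepsilon,U)\ge T(P_0,U)-M^2N(\varepsilon+b_N)\ge T(P_{\rm int},U)-M^2N(\varepsilon+b_N). \tag{A.6}$$

Taking $\varepsilon=b_N^{1/3}$ in (A.5) and (A.6) gives

$$\mathcal E(S|U)-\mathcal E(S|L)\le K'Nb_N^{1/3},$$

where $K'$ depends only on $f$ and $\theta$.

Finally, the prediction error gives coefficient one to every unobserved unit, and the spectral density is at least $f(4)$. Thus $\mathcal E(S|L)\ge f(4)(N-n)\ge f(4)\theta N$, and the theorem follows. □
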